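# Monotonic Risk Relationships under Distribution Shifts for All Rotation-Equivariant Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained in very different ways often fall on one curve when their out-of-distribution error is plotted against their in-distribution error. LeJeune, Liu, and Heckel (2024) derived such curves for ridge-regularized convex risk minimization in the proportional limit, with Gaussian features that are isotropic on a subspace. We show that these curves hold for every rotation-equivariant learning algorithm and every sample size, with relative error of order $d^{-1/2}$ in dimension $d$. For anisotropic features whose spectrum has no sparse regions, we characterize the covariate shifts under which all equivariant estimators share a monotonic relation, for both squared and misclassification error. The two covariances need not commute. For evenly spaced eigenvalues, we show that a relation can persist up to $d^2$ samples and then fail, up to logarithmic factors. The linear relation for squared error extends to trained ReLU networks of bounded path norm.

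## 1 Introduction

A model is usually selected on data from its training distribution $P$ and then used on data from another distribution $Q$. This is justified if the risk on $Q$ is an increasing function of the risk on $P$ across the candidate models. Experiments suggest that this happens often, though not always:

- Recht et al. (2019) and Miller et al. (2021) found that image classifiers with different architectures, training times, and training set sizes lie close to one curve.
- Sanyal et al. (2024) showed that label noise and nuisance features can reverse the trend.

The main theorem of LeJeune et al. (2024, Theorem 3) explains such curves for minimizers of a convex loss with a ridge penalty, when the training covariance is a projection that commutes with the test covariance. Its proof starts from an asymptotic formula for the estimator, and most training procedures have no such formula. In this paper, we assume only that the procedure has no preferred coordinate system.

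First, we prove a finite-sample bound for arbitrary covariances. It says that an equivariant estimator has almost the same risk on $Q$ as on a version of $Q$ that is averaged over bands of nearby eigenvalues of the training covariance. This gives the relations of LeJeune et al. without convexity, a penalty, or a limit.

Next, we prove our main result, a necessary and sufficient condition for a monotonic relation with anisotropic features. It shows that any relation obeyed by weighted averages of two ridge regression fits is obeyed by every equivariant estimator. We then give examples that show the roles of the sample size, the spectrum, and the averaging.

Finally, we extend the relation for squared error to neural networks in which all layers are trained.

### 1.1 Prior Theoretical Work on Risk Relations and Equivariance

Miller et al. (2021) proved an approximate linear relation in a Gaussian mixture model, and Mania and Sra (2020) derived one from an assumption on model similarity. Tripuraneni et al. (2021) obtained an exact line for ridgeless random feature regression as the width varies. Lee et al. (2023) extended this to model disagreement. Patil et al. (2024) computed the out-of-distribution risk of ridge regression for general covariances and non-Gaussian data. Each of these exact results concerns a specific estimator.

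Closest to our work is LeJeune et al. (2024), which builds on Loureiro et al. (2021). We take from it the framework, the parameters $\gamma,\mu,\kappa$, and the observation that a relation must be affine after a transformation. Its Appendix D also gives a criterion for ridge-regularized risk minimization with general covariances. That criterion is a system of functional equations, and its necessity is derived by treating the asymptotic parameters of the estimator as free. Our criterion is explicit and covers all equivariant estimators, and we prove necessity with actual estimators.

Rotation invariance is a classical tool for isotropic features. It has been used to describe M-estimators (El Karoui et al., 2013) and to prove lower bounds (Ng, 2004; Warmuth et al., 2024). For a projection covariance, our argument reduces to this exact symmetry. A general covariance leaves no exact symmetry, and our main technical step handles this case. We differentiate the likelihood along rotations, as Wahl (2020) does in lower bounds for principal component analysis, and combine this with Stein's method for concentration (Chatterjee, 2007).

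## 2 Risk Relations in Finite Dimensions

### 2.1 Linear Models and Equivariant Estimators

Let $P=\mathcal N(0,\Sigma_P)$ and $Q=\mathcal N(0,\Sigma_Q)$ on $\mathbb R^d$, and fix a ground truth $\beta^*$. We write $\Pi_P$ for the projection onto the range of $\Sigma_P$, and $\beta_P^*=\Pi_P\beta^*$. Matrix norms are operator norms unless marked otherwise. For squared error and misclassification error, the risk of $\beta$ on $Q$ is, respectively,

$$
\mathcal R_Q(\beta)=(\beta-\beta^*)^\top\Sigma_Q(\beta-\beta^*),\qquad
\mathcal R_Q(\beta)=\frac1\pi\arccos\frac{\beta^\top\Sigma_Q\beta^*}{\sqrt{\beta^\top\Sigma_Q\beta\;\beta^{*\top}\Sigma_Q\beta^*}},
$$

and likewise for $P$. The second expression is the probability that $x^\top\beta$ and $x^\top\beta^*$ have opposite signs. We set it to $1/2$ if the denominator vanishes.

The training matrix $X\in\mathbb R^{n\times d}$ has independent rows drawn from $P$. The labels $y$ are arbitrary, provided that their conditional law given $X$ depends only on $X\beta^*$.

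We call a possibly randomized estimator $\hat\beta(X,y)$ **equivariant** if $\hat\beta(XO^\top,y)$ has the same law as $O\hat\beta(X,y)$ for every fixed data set and orthogonal matrix $O$, and if $\hat\beta\in\operatorname{range}(\Sigma_P)$ almost surely. The last requirement is automatic if $\Sigma_P$ is invertible or $\hat\beta$ lies in the span of the training features.

Examples include ridge-regularized risk minimization, minimum-norm interpolation, and principal component regression. Stochastic gradient descent from zero is equivariant for any loss, convex or not, and any number of steps. Averaging, bagging, and tuning by cross-validation preserve equivariance.

### 2.2 Averaging the Shift over Spectral Bands

A **system of bands** is a family of mutually orthogonal subspaces $\mathcal V_1,\dots,\mathcal V_K$ of $\operatorname{range}(\Sigma_P)$, each orthogonal to $\beta^*$ and of dimension $m_k\ge2$. Let $\Pi_k$ project onto $\mathcal V_k$, and let $\Pi_0=I-\sum_{k\ge1}\Pi_k$. The band average of a symmetric matrix is

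$$
\overline M=\Pi_0M\Pi_0+\sum_{k=1}^K\frac{\operatorname{tr}(M\Pi_k)}{m_k}\,\Pi_k .
$$

With $\Sigma_P^+$ denoting the pseudoinverse, the width of a band is

$$
\epsilon_k=\min_{s\in\mathbb R}\big\|\big((\Sigma_P^+)^{1/2}-s\Sigma_P^{1/2}\big)\Pi_k\big\|\,\big\|\Sigma_P^{1/2}\Pi_k\big\|.
$$

If $\mathcal V_k$ lies in the span of eigenvectors with eigenvalues in $[\lambda,(1+\epsilon)\lambda]$, then $s=1/\lambda$ gives $\epsilon_k\le\epsilon$. Define

$$
\delta(t)=\max_{1\le k\le K}\left\{\sqrt{\frac t{m_k}}+\epsilon_k\frac{\sqrt{nq_k}+q_k}{m_k}\right\},\qquad q_k=m_k+t+\log K .
$$

**Theorem 1 (Band averaging).** *There is an absolute constant $C$ with the following property. Fix a system of bands, let $\overline Q=\mathcal N(0,\overline\Sigma_Q)$, and suppose that $\Sigma_Q\preceq B\overline\Sigma_Q$. If $t\ge1$ and $CB\delta(t)\le1$, then every equivariant estimator satisfies, with probability at least $1-e^{-t}$ and for both metrics,*

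$$
|\mathcal R_Q(\hat\beta)-\mathcal R_{\overline Q}(\hat\beta)|\le CB\,\delta(t)\,\mathcal R_{\overline Q}(\hat\beta).
$$

The proof is in Appendix A. The theorem makes no assumption on the spectrum, since isolated eigenvectors can be left in the range of $\Pi_0$. Roughly, a band can be averaged out when $m_k\gg1+n\epsilon_k^2$.

To obtain risk relations, define

$$
\omega=\beta^{*\top}\Sigma_P\beta^*,\quad
\gamma=\frac{\beta_P^{*\top}\Sigma_Q\beta_P^*}{\omega},\quad
\chi=\frac{\beta^{*\top}\Sigma_Q\beta_P^*}{\omega},\quad
\mu=\frac{\beta^{*\top}\Sigma_Q\beta^*}{\gamma\omega}. \tag{1}
$$

The new parameter $\chi$ equals $\gamma$ when the covariances commute. Given also $\kappa>0$, define the curves

$$
U_{\rm reg}(r)=\gamma r+\gamma\omega(\mu-1),\qquad
U_{\rm cls}(r)=\frac1\pi\arccos\frac{\chi\cos\pi r}{\sqrt{\gamma\mu\,(\gamma\cos^2\pi r+\kappa\sin^2\pi r)}} . \tag{2}
$$

For $\chi=\gamma$, the second curve satisfies $\sec^2(\pi U_{\rm cls}(r))=\frac{\kappa\mu}\gamma\tan^2(\pi r)+\mu$, and (2) gives the two relations of LeJeune et al.

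**Corollary 2 (Isotropic features).** *Let $\Sigma_P=\Pi_P$ have rank $d_P\ge3$, let $\kappa=(\operatorname{tr}(\Sigma_Q\Pi_P)-\gamma)/(d_P-1)$, and suppose that $\omega,\gamma,\mu,\kappa>0$. Let $t\ge1$ satisfy*

$$
\eta:=\frac{2C\|\Sigma_Q\|}{\kappa}\sqrt{\frac t{d_P-1}}\le1 .
$$

*For every $n$ and every equivariant estimator, with probability at least $1-e^{-t}$, the misclassification errors obey*

$$
|\mathcal R_Q-U_{\rm cls}(\mathcal R_P)|\le\eta\,U_{\rm cls}(\mathcal R_P).
$$

*If $\gamma=\chi=\kappa$, the squared errors obey the same bound with $U_{\rm reg}$.*

## 3 Asymptotic Monotonic Relations for Anisotropic Features

### 3.1 Asymptotic Framework

We now let $d\to\infty$ along a deterministic sequence $(\Sigma_P,\Sigma_Q,\beta^*)$. A random ground truth is covered by conditioning. Let $(s_i,v_i)$ be the eigenpairs of $\Sigma_P$ with $s_i>0$, and set

$$
\tau_d=\frac1d\sum_i\delta_{s_i},\qquad \nu_d=\sum_i(v_i^\top\beta^*)^2\delta_{s_i}.
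$$

**Assumption A (Setup).**

- **(A1) Sample size.** Each sequence of estimators uses $n=O(d)$ samples.
- **(A2) Boundedness and convergence.** For some $C_0$, we have $\|\Sigma_Q\|,\|\beta^*\|\le C_0$ and $s_i\in[1/C_0,C_0]$. The measures $\tau_d$ and $\nu_d$ converge weakly to nonzero measures $\tau$ and $\nu$.
- **(A3) No sparse regions.** We have $\max_i\operatorname{dist}(s_i,\operatorname{supp}\tau)\to0$, and
$$
\zeta(\epsilon):=\epsilon^{-2}\inf_{s\in\operatorname{supp}\tau}\tau([s-\epsilon,s+\epsilon])\to\infty\quad\text{as }\epsilon\to0 .
$$

In the absence of outliers, (A3) holds if $\tau$ has finite support. It also holds if $\tau$ has a density on finitely many intervals that is bounded below, apart from possible square-root decay at the endpoints.

**Assumption B (Parameters).** The quantities in (1) converge, and their symbols now denote the limits. The limit $\kappa=\lim\operatorname{tr}(\Sigma_Q\Pi_P)/\operatorname{tr}\Sigma_P$ exists, and $\omega,\gamma,\mu,\kappa>0$.

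Our criterion involves the matrix

$$
\Delta=\Sigma_Q-\kappa\Sigma_P-\frac{\gamma-\kappa}{\omega}\,\Sigma_P\beta^*\beta^{*\top}\Sigma_P .
$$

**Definition 3 (Balanced shift).** The shift is *balanced* if, for all integers $j,k\ge1$,

$$
\tfrac1d\operatorname{tr}\big[\Sigma_P^j(\Sigma_Q-\kappa\Sigma_P)\big]\to0, \tag{S1}
$$

$$
\beta^{*\top}\Sigma_P^j(\Sigma_Q-\chi\Sigma_P)\beta^*\to0, \tag{S2}
$$

$$
\beta^{*\top}\Sigma_P^j\,\Delta\,\Sigma_P^k\beta^*\to0. \tag{S3}
$$

Condition (S1) says that the shift rescales every part of the spectrum by the same average factor. Conditions (S2) and (S3) describe its action on spectrally filtered copies of the ground truth. If $\Sigma_P$ is a projection, all three follow from the definitions of the parameters, so every shift is balanced.

For an anisotropic example, let $d$ be even and take

$$
\Sigma_P=\operatorname{diag}(1+i/d)_{i\le d},\qquad
\Sigma_Q=\Sigma_P+\tfrac12\operatorname{diag}((-1)^i)_{i\le d},\qquad
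\beta^*=d^{-1/2}\mathbf 1 . \tag{3}
$$

The alternating sums cancel, so this shift is balanced with $\gamma=\chi=\kappa=\mu=1$. Adding $c\,\Sigma_P\beta^*\beta^{*\top}\Sigma_P/\omega$ to $\Sigma_Q$, with $c>0$, gives a balanced shift with $\gamma=\chi=1+c$ and $\kappa=1$.

### 3.2 Main Result

A class of estimator sequences **has a monotonic relation** if there is one continuous, strictly increasing function $U$ such that every member satisfies

$$
\frac{\mathcal R_Q(\hat\beta)-U(\mathcal R_P(\hat\beta))}{1+\mathcal R_P(\hat\beta)}\to0\quad\text{almost surely.}
$$

Members may differ in their sample sizes and label distributions. The denominator matters only when the squared error diverges.

We compare all equivariant estimators with a small test class. Let $n=\phi d$ and $y=aX\beta^*+\sigma\xi$, where $\xi$ is independent standard Gaussian noise, and let $\hat\beta_b=(X^\top X+nbI)^{-1}X^\top y$. A **ridge pair** is an estimator $\theta\hat\beta_b+(1-\theta)\hat\beta_{b'}$, for fixed $\phi\in\mathbb N$, $a\in\mathbb R$, $\sigma,b,b'>0$, and $\theta\in[0,1]$.

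**Theorem 4 (Monotonic risk relations).** *Let Assumptions A and B hold.*

*(a) Regression. For squared error, the following are equivalent:*

1. *Ridge pairs have a monotonic relation.*
2. *The class of all equivariant estimators has a monotonic relation.*
3. *The shift is balanced and $\gamma=\chi=\kappa$.*

*In this case, the relation holds with $U=U_{\rm reg}$.*

*(b) Classification. For misclassification error, the following are equivalent:*

1. *Ridge pairs have a monotonic relation.*
2. *The class of all equivariant estimators has a monotonic relation.*
3. *The shift is balanced and $\chi>0$.*

*In this case, the relation holds with $U=U_{\rm cls}$.*

The proof is in Appendix B. Given boundedness and Assumption B, the main theorem of LeJeune et al. is the case in which $\Sigma_P$ is a projection, the covariances commute, and the estimator is a ridge-regularized risk minimizer. After rescaling $\beta^*$ by $\sqrt d$, their $r_P\sigma_\beta^2$ is our $\omega$. The necessity of $\gamma=\kappa$ for their class follows from part (a) of the next result.

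**Corollary 5 (Commuting covariances).** *Suppose in addition that $\Sigma_P$ and $\Sigma_Q$ commute.*

*(a) In Theorem 4(a), ridge pairs may be replaced by single ridge fits $\hat\beta_b$.*

*(b) If $\nu$ is not concentrated at one point, then equivariant estimators have a monotonic relation for misclassification error if and only if they have one for squared error. The former is then $\cos(\pi\mathcal R_Q)=\mu^{-1/2}\cos(\pi\mathcal R_P)$.*

With isotropic features, classification tolerates task-dependent shifts ($\gamma\ne\kappa$) and regression does not. Part (b) shows that, for commuting covariances, this difference disappears once the ground truth has weight on two distinct positive eigenvalues. It survives for noncommuting covariances, as the example after (3) shows.

### 3.3 Settings without Monotonic Relations

**Very large samples.** Corollary 2 holds for every $n$. With anisotropic features, enough data reveals individual eigenvectors, and an estimator can use them to leave the curve. The following result, proved in Appendix C, locates this transition.

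**Proposition 6 (Sample size threshold).** *Consider the shift (3) and either metric.*

*(a) If $n=o(d^2/\log d)$, every sequence of equivariant estimators satisfies $\mathcal R_Q=(1+o(1))\mathcal R_P$ with probability tending to one.*

*(b) If $n/(d\log d)^2\to\infty$, there are two equivariant estimators whose risks converge in probability to the same limit on $P$ and to different limits on $Q$.*

**Outlying eigenvalues.** Assumption (A3) cannot be dropped. The shift $\Sigma_P=I+e_1e_1^\top$, $\Sigma_Q=I+2e_1e_1^\top$, $\beta^*=e_2$ is balanced with all parameters equal to one. Add the top sample eigenvector $v$, with a random sign, to the noiseless least squares estimate. The squared errors then differ by $(v^\top e_1)^2$, which is close to one when $n/d$ is a large constant.

**Relations that do not survive averaging.** Corollary 5(a) fails without commutation. Let $\Sigma_P$ have six distinct positive eigenvalues $s_1,\dots,s_6$, each of multiplicity $d/6$, and choose a unit eigenvector $v_i$ for each. Take $\beta^*=\sum_iv_i$ and $\Sigma_Q=\Sigma_P+\sum_{i,j}F_{ij}v_iv_j^\top$. Here $F\ne0$ is small and symmetric, has zero diagonal, and satisfies

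$$
\sum_jF_{ij}=0,\qquad\sum_{j\ne i}\frac{F_{ij}s_j}{s_j-s_i}=0\qquad(i=1,\dots,6).
$$

Such an $F$ exists, since these are 12 homogeneous equations in 15 unknowns.

For $f_i=s_i/(s_i+b)$ and $i\neq j$, we have $f_if_j=(s_jf_i-s_if_j)/(s_j-s_i)$. Hence $\mathbf 1^\top Ff=f^\top Ff=0$ for all $b>0$. The functionals (9) below therefore agree for $P$ and $Q$ at every $r(s)=1/(s+b)$. By LeJeune et al. (2024, Appendix D), this implies that their ridge-regularized estimators have equal limiting squared errors on $P$ and $Q$. However, the vectors $(s_i^j)_{i\le6}$, $j\ge1$, span $\mathbb R^6$, so (S3) fails. By Theorem 4, ridge pairs have no monotonic relation.

## 4 Linear Relations for Trained Neural Networks

Consider a network $f(x)=W_L\varrho(W_{L-1}\cdots\varrho(W_1x))$ with scalar output, fixed depth $L\ge2$, and activation $\varrho(z)=\max(z,0)$. Its risk is $\mathcal R_Q(f)=\mathbb E_{x\sim Q}(x^\top\beta^*-f(x))^2$. Its path norm is $\|f\|_{\rm path}=|W_L|\cdots|W_2|\,w$, where absolute values are entrywise and $w$ lists the Euclidean norms of the $h$ rows of $W_1$.

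We call training equivariant if replacing $X$ by $XO^\top$ changes the law of the weights to that of $(W_1O^\top,W_2,\dots,W_L)$, and the rows of $W_1$ lie in $\operatorname{range}(\Sigma_P)$. For invertible $\Sigma_P$, this includes stochastic gradient descent from an i.i.d. centered Gaussian initialization, with any loss, step sizes, weight decay, and number of epochs.

**Theorem 7 (Trained networks).** *Let Assumptions A and B hold, and let the shift be balanced with $\gamma=\chi=\kappa$. If $\hat f$ is trained equivariantly and $\log h=o(d)$, then almost surely*

$$
\frac{\mathcal R_Q(\hat f)-U_{\rm reg}(\mathcal R_P(\hat f))}{1+\|\hat f\|_{\rm path}^2}\to0 .
$$

The proof is in Appendix D. Networks of bounded path norm thus lie on the same line as ridge regression, whatever features they learn. For $L=2$, the path norm is at most $\frac12(\|W_1\|_F^2+\|W_2\|_F^2)$. It is therefore bounded whenever training keeps the sum of a nonnegative loss and a fixed weight decay penalty bounded.

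## 5 Conclusion

For Gaussian covariate shifts, the known risk relations follow from the rotation equivariance of the learning algorithm. Under Assumptions A and B, three explicit conditions on the shift, together with a condition on its parameters, decide whether all equivariant estimators share a curve. We do not treat non-Gaussian features, coordinate-dependent methods such as the lasso, or the misclassification error of networks. Theorem 1 applies to spiked and decaying spectra, but we have no matching necessary condition for them.

## Appendix A: Proof of Theorem 1 and Corollary 2

Throughout the appendices, constants $C$ may change from line to line. We use the following consequence of Davidson and Szarek (2001, Theorem II.13). For an $n\times m$ standard Gaussian matrix $Z$ and $x\ge0$, with probability at least $1-2e^{-x^2/2}$,

$$
\|Z^\top Z-nI\|\le2\sqrt n(\sqrt m+x)+(\sqrt m+x)^2. \tag{4}
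$$

In particular, for $q\ge1$, the $L^q$ norm of the left side is at most $C(\sqrt{n(m+q)}+m+q)$.

### A.1 Concentration for Equivariant Vectors

Let $G$ be the group of orthogonal matrices that preserve each $\mathcal V_k$ and fix the range of $\Pi_0$ pointwise. Then $\overline M$ is the Haar average of $OMO^\top$ over $G$.

Call a random vector $u$ *$G$-equivariant* if, for every $O\in G$, its conditional law at $XO^\top$ is the image under $O$ of its conditional law at $X$. Elements of $G$ fix $\beta^*$, so they do not change the conditional law of the labels. Every equivariant estimator is therefore $G$-equivariant.

**Lemma 8.** *Let $u$ be $G$-equivariant with $\|u\|\le1$, let $M$ be a deterministic symmetric matrix, and let $t\ge1$. With probability at least $1-e^{-t}/2$,*

$$
|u^\top(M-\overline M)u|\le C\|M\|\,\delta(t).
$$

*Proof.* Write $\Sigma=\Sigma_P$, $M_0=M-\overline M$, and $F(u)=u^\top M_0u$. By scaling, assume that $\|M_0\|\le1$.

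*Step 1. Integration by parts.* Fix an orthonormal basis $(e_a)$ of each band. For $a<b$ in the same band, let $A=e_ae_b^\top-e_be_a^\top$ and $D_{ab}\Phi(u)=\nabla\Phi(u)^\top Au$.

On $\operatorname{range}(\Sigma)^n$, the matrix $X$ has density $p_X(X)\propto\exp(-\frac12\sum_ix_i^\top\Sigma^+x_i)$. Since $e^{sA}\in G$, equivariance and a change of variables give, for any polynomial $\Phi$,

$$
\mathbb E\,\Phi(e^{sA}u)=\int\mathbb E[\Phi(u)\mid X]\;p_X(Xe^{sA})\,dX .
$$

We may differentiate at $s=0$, because $\Phi(u)$ is bounded and the derivative of the density has an integrable bound that is uniform in $s$. No regularity of the estimator is needed. The derivative of the log density is $\sum_ix_i^\top\Sigma^+Ax_i$, so

$$
\mathbb E\,D_{ab}\Phi(u)=\mathbb E\big[\Phi(u)\,e_a^\top Ne_b\big],\qquad N=\Sigma^+X^\top X-X^\top X\Sigma^+ . \tag{5}
$$

*Step 2. Solving a Poisson equation.* Let $\sum'$ denote the sum over bands $k$ and pairs $a<b$ in band $k$, with weight $1/(m_k-1)$. For symmetric $H$,

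$$
D_{ab}^2(u^\top Hu)=u^\top(HA^2-2AHA+A^2H)u .
$$

Within band $k$, we have $\sum_{a<b}A^2=-(m_k-1)\Pi_k$ and $\sum_{a<b}AHA=\Pi_kH\Pi_k-\operatorname{tr}(H\Pi_k)\Pi_k$. Thus, for distinct $k,l\ge1$, the operator $\sum'D_{ab}^2$ multiplies the $(0,k)$ block of $H$ by $-1$, the $(k,l)$ block by $-2$, and a traceless $(k,k)$ block by $-2m_k/(m_k-1)$.

The $(0,0)$ block of $M_0$ vanishes and its $(k,k)$ blocks are traceless. Define

$$
H=\tfrac12(M_0+\Pi_0M_0+M_0\Pi_0)-\sum_{k\ge1}\frac{\Pi_kM_0\Pi_k}{2m_k},\qquad g(u)=u^\top Hu .
$$

Then $\|H\|\le2$ and $\sum'D_{ab}^2g=-F$.

*Step 3. A moment inequality.* Let $p$ be an even integer in $[t+1,t+3]$. Applying (5) to $\Phi=F^{p-1}D_{ab}g$ and summing gives

$$
\mathbb EF^p=(p-1)\,\mathbb E[F^{p-2}T_1]-\mathbb E[F^{p-1}T_2], \tag{6}
$$

where $T_1=\sum'D_{ab}F\,D_{ab}g$ and $T_2=\sum'(D_{ab}g)\,e_a^\top Ne_b$.

We have $D_{ab}g=2((Hu)_au_b-(Hu)_bu_a)$, and similarly for $F$. Within band $k$, Lagrange's identity gives $\sum_{a<b}(z_au_b-z_bu_a)^2\le\|z\|^2\|\Pi_ku\|^2$ for any $z$. With $m=\min_km_k$, the Cauchy–Schwarz inequality yields

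$$
|T_1|\le\sum_k\frac{8\|\Pi_ku\|^2}{m_k-1}\le\frac{16}m .
$$

Since $N$ is skew-symmetric and $\sum_k\|\Pi_kHu\|\|\Pi_ku\|\le2$,

$$
|T_2|=\Big|\sum_k\frac{2\,(Hu)^\top\Pi_kN\Pi_ku}{m_k-1}\Big|\le8\max_k\frac{\|\Pi_kN\Pi_k\|}{m_k}.
$$

Hölder's inequality in (6) gives $\|F\|_{L^p}^2\le16p/m+\|F\|_{L^p}\|T_2\|_{L^p}$. Hence

$$
\|F\|_{L^p}\le4\sqrt{p/m}+\|T_2\|_{L^p}. \tag{7}
$$

*Step 4. Bounding the score.* Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. Let $Y=(\Sigma^+)^{1/2}-s\Sigma^{1/2}$, where $s$ attains the minimum defining $\epsilon_k$. Then

$$
N=Y(Z^\top Z-nI)\Sigma^{1/2}-\Sigma^{1/2}(Z^\top Z-nI)Y,
$$

because the terms involving $s$ cancel and $Y$ commutes with $\Sigma^{1/2}$.

The ranges of $Y\Pi_k$ and $\Sigma^{1/2}\Pi_k$ span a deterministic space of dimension at most $2m_k$. Restricting $Z$ to this space and using (4), the $L^q$ norm of $\|\Pi_kN\Pi_k\|$ is at most $C\epsilon_k(\sqrt{n(m_k+q)}+m_k+q)$.

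Take $q=p+\log K$. The $L^p$ norm of a maximum of $K$ variables is at most $K^{1/q}\le e$ times their largest $L^q$ norm. Since $p\le4t$, (7) gives $\|F\|_{L^p}\le C\delta(t)$. Finally, Markov's inequality gives $\Pr(|F|>e\|F\|_{L^p})\le e^{-p}\le e^{-t}/2$. ∎

### A.2 Proof of Theorem 1

Let $D=\overline\Sigma_Q^{1/2}$, which commutes with $G$, and let $M=D^+\Sigma_QD^+$. The assumption $\Sigma_Q\preceq BD^2$ gives $\Sigma_Q=DMD$ and $\|M\|\le B$. Moreover, $\overline M=D^+\overline\Sigma_QD^+$ is the projection onto the range of $D$.

Apply Gram–Schmidt to $(D\beta^*,D\hat\beta)$ to obtain $(u_1,u_2)$, leaving zero vectors as zero. The vector $u_1$ is fixed by $G$, so $u_1^\top(M-\overline M)u_1=0$. The vectors $u_2$ and $(u_1+u_2)/\sqrt2$ are $G$-equivariant. Apply Lemma 8 to both and polarize. With probability at least $1-e^{-t}$,

$$
\big|v^\top Mv-\|v\|^2\big|\le\theta\|v\|^2\quad\text{for all }v\in\operatorname{span}(D\beta^*,D\hat\beta),
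$$

where $\theta=C'B\delta(t)$ and $C'$ is absolute. We take $C=2C'$ in the theorem, so that $\theta\le1/2$. The choice $v=D(\hat\beta-\beta^*)$ proves the claim for squared error.

For misclassification error, $\pi\mathcal R_{\overline Q}$ is the angle between $D\beta^*$ and $D\hat\beta$, and $\pi\mathcal R_Q$ is the angle between their images under $M^{1/2}$. If the two vectors are linearly dependent, the risks coincide.

Otherwise, let $\sigma_1\ge\sigma_2$ be the singular values of $M^{1/2}$ restricted to their span. The induced map on directions has derivative $\sigma_1\sigma_2/\|M^{1/2}v\|^2$ at a unit vector $v$. It therefore expands or contracts angles by a factor of at most

$$
\frac{\sigma_1}{\sigma_2}\le\sqrt{\frac{1+\theta}{1-\theta}}\le1+2\theta .
$$

This proves the claim. ∎

### A.3 Proof of Corollary 2

Use the single band $\mathcal V_1=\operatorname{range}(\Pi_P)\cap(\beta^*)^\perp$. It has $\epsilon_1=0$, $m_1=d_P-1$, and $\operatorname{tr}(\Sigma_Q\Pi_1)=\kappa m_1$. Since $\Sigma_Q\preceq2\Pi_0\Sigma_Q\Pi_0+2\Pi_1\Sigma_Q\Pi_1$ and $\kappa\le\|\Sigma_Q\|$, we may take $B=2\|\Sigma_Q\|/\kappa$.

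Write $\hat\beta=a\beta_P^*+w$ with $w\in\mathcal V_1$. The Gram matrices of $(\beta^*,\hat\beta)$ under $\Sigma_P$ and $\overline\Sigma_Q$ are

$$
\begin{pmatrix}\omega&a\omega\\a\omega&a^2\omega+\|w\|^2\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\gamma\mu\omega&a\chi\omega\\a\chi\omega&a^2\gamma\omega+\kappa\|w\|^2\end{pmatrix}.
$$

Substitution gives $\mathcal R_{\overline Q}=U_{\rm cls}(\mathcal R_P)$ for misclassification error. When $\gamma=\chi=\kappa$, it gives $\mathcal R_{\overline Q}=U_{\rm reg}(\mathcal R_P)$ for squared error. Now apply Theorem 1. ∎

## Appendix B: Proof of Theorem 4 and Corollary 5

Ridge pairs are equivariant, so statement 2 implies statement 1 in both parts. The rest of the proof has four steps.

- **Step 1: Quadratic forms.** For a balanced shift, we control the relevant forms of any equivariant estimator.
- **Step 2: Sufficiency.** We deduce that statement 3 implies statement 2.
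- **Step 3: Risks of ridge pairs.** We find points that must lie on any relation.
- **Step 4: Necessity.** We deduce that statement 1 implies statement 3.

### B.1 Step 1: Quadratic Forms

**Lemma 9.** *Let Assumptions A and B hold, and let the shift be balanced. For every $\eta>0$, there are $c>0$ and $d_0$ such that, for $d\ge d_0$, every equivariant estimator satisfies*

$$
|\hat\beta^\top\Delta\hat\beta|\le\eta\|\hat\beta\|^2,\qquad
|\hat\beta^\top(\Sigma_Q-\chi\Sigma_P)\beta^*|\le\eta\|\hat\beta\|
$$

*with probability at least $1-e^{-cd}$. The constants depend on the estimator only through the bound on $n/d$.*

*Proof.* Let $v=\Pi_P(\Sigma_Q-\chi\Sigma_P)\beta^*$. We will apply Lemma 8 to the bounded matrices $M_1=\Pi_P\Delta\Pi_P$ and $M_2=vv^\top$.

*Dividing the spectrum.* Fix $\epsilon>0$, and let $c_1<\dots<c_K$ be a maximal $3\epsilon$-separated subset of $\operatorname{supp}\tau$. Cut $(0,\infty)$ into intervals $I_k\ni c_k$. Choose each cut at distance less than $\epsilon/2$ from the midpoint of consecutive centers, avoiding the atoms of $\tau+\nu$. Then $\tau(I_k)\ge\epsilon^2\zeta(\epsilon)$. By maximality and (A3), for large $d$ every eigenvalue in $I_k$ is within $5\epsilon$ of $c_k$. Let $E_k$ be the spectral projection of $\Sigma_P$ for $I_k$.

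Polynomials $p$ with $p(0)=0$ are dense in $C([1/C_0,C_0])$, and hence in $L^2(\tau+\nu)$. Since the cuts are not atoms,

$$
\tfrac1d\|E_k-p(\Sigma_P)\|_F^2+\|(E_k-p(\Sigma_P))\beta^*\|^2\to\int(1_{I_k}-p)^2\,d(\tau+\nu).
$$

The right side can be made arbitrarily small. Conditions (S1)–(S3) and the Cauchy–Schwarz inequality therefore give, for all $k,l$,

$$
\tfrac1d\operatorname{tr}(E_k\Delta)\to0,\qquad v^\top E_k\beta^*\to0,\qquad\beta^{*\top}E_k\Delta E_l\beta^*\to0. \tag{8}
$$

In the first limit, the rank-one part of $\Delta$ contributes only $O(1/d)$.

*Constructing the bands.* Some intervals may carry a vanishing part of $\beta^*$, and we remove these parts by a small rotation. Let $J=\{k:\nu(I_k)>0\}$ and $\tilde\beta=\sum_{k\in J}E_k\beta^*$. Then $\|\tilde\beta-\beta_P^*\|\to0$, while $\|\beta_P^*\|$ is bounded away from zero. Hence there are rotations $O_d$ of $\operatorname{range}(\Sigma_P)$, with $\|O_d-I\|\to0$, that map $\tilde\beta$ to a multiple of $\beta_P^*$. The spaces

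$$
\mathcal V_k=O_d\big(\operatorname{range}(E_k)\cap\tilde\beta^\perp\big)
$$

form a system of bands. For large $d$, they satisfy $m_k\ge\frac12\epsilon^2\zeta(\epsilon)d$. Taking $s=1/c_k$ in the definition of the width gives

$$
\epsilon_k\le C_0^2\|(\Sigma_P-c_kI)\Pi_k\|\le6C_0^2\epsilon .
$$

*The band averages vanish.* The range of $\Pi_0\Pi_P$ has the orthonormal basis $O_dE_k\beta^*/\|E_k\beta^*\|$, $k\in J$, and the denominators are bounded away from zero. By (8), $\|\Pi_0M_i\Pi_0\|\to0$ for $i=1,2$. The projection $\Pi_k$ differs from $O_dE_kO_d^\top$ by a projection of rank at most one. So (8) also gives $\operatorname{tr}(M_1\Pi_k)/m_k\to0$. The same holds for $M_2$, which has rank at most one. Thus $\|\overline M_1\|,\|\overline M_2\|\to0$.

*Conclusion.* If $c\le\frac12\epsilon^2\zeta(\epsilon)$ and $t=cd$, then $q_k\le3m_k$ for large $d$. Hence

$$
\delta(cd)\le\sqrt{\frac{2c}{\epsilon^2\zeta(\epsilon)}}+C\big(\zeta(\epsilon)^{-1/2}+\epsilon\big),
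$$

where $C$ depends only on $C_0$ and the bound on $n/d$. By (A3), we can make this arbitrarily small by choosing first $\epsilon$ and then $c$. Apply Lemma 8 to $M_1$ and $M_2$ with $u=\hat\beta/\|\hat\beta\|$, taking $u=0$ if $\hat\beta=0$. Since $\hat\beta=\Pi_P\hat\beta$, the claim follows. ∎

### B.2 Step 2: Sufficiency

By the Borel–Cantelli lemma, the bounds of Lemma 9 hold almost surely with $o(1)$ in place of $\eta$. Also, $\|\hat\beta\|^2\le C_0\hat\beta^\top\Sigma_P\hat\beta$.

*Squared error.* If $\gamma=\chi=\kappa$, then $\Delta=\Sigma_Q-\gamma\Sigma_P$, and

$$
\mathcal R_Q-\gamma\mathcal R_P=\beta^{*\top}\Delta\beta^*-2\hat\beta^\top\Delta\beta^*+\hat\beta^\top\Delta\hat\beta
=\gamma\omega(\mu-1)+o(1)(1+\mathcal R_P).
$$

*Misclassification error.* If $\hat\beta=0$, both risks equal $1/2=U_{\rm cls}(1/2)$. Otherwise, rescale so that $\hat\beta^\top\Sigma_P\hat\beta=1$, and put $z=\cos\pi\mathcal R_P$. Then

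$$
\hat\beta^\top\Sigma_Q\beta^*=\chi\sqrt\omega\,z+o(1),\qquad
\hat\beta^\top\Sigma_Q\hat\beta=\kappa+(\gamma-\kappa)z^2+o(1).
$$

Since $\kappa+(\gamma-\kappa)z^2\ge\min(\gamma,\kappa)>0$, we obtain $\cos\pi\mathcal R_Q-\cos\pi U_{\rm cls}(\mathcal R_P)\to0$. Uniform continuity of $\arccos$ gives the relation. The curve is strictly increasing for $\chi>0$, because $z(\kappa+(\gamma-\kappa)z^2)^{-1/2}$ has the positive derivative $\kappa(\kappa+(\gamma-\kappa)z^2)^{-3/2}$.

### B.3 Step 3: Risks of Ridge Pairs

For $r\in C([1/C_0,C_0])$ and $\bullet\in\{P,Q\}$, define

$$
\begin{aligned}
\Gamma_\bullet(r)&=\lim\beta^{*\top}\Sigma_\bullet\Sigma_Pr(\Sigma_P)\beta^*,\\
\Lambda_\bullet(r)&=\lim\|\Sigma_\bullet^{1/2}\Sigma_Pr(\Sigma_P)\beta^*\|^2,\\
\Theta_\bullet(r)&=\lim\tfrac1d\operatorname{tr}[\Sigma_\bullet\Sigma_Pr(\Sigma_P)^2].
\end{aligned} \tag{9}
$$

The value assigned to $r(0)$ does not matter. The expressions are uniformly bounded linear or quadratic forms on a separable space. Every subsequence therefore has a further subsequence along which all the limits exist. It suffices to prove statement 3 along such a subsequence, which we now fix. Put $\omega_P=\omega$ and $\omega_Q=\gamma\mu\omega$.

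Let $r_b(s)=1/(s+b)$, and let $\mathcal F$ be the set of convex combinations of two such functions. For $r\in\mathcal F$, the numbers $\Gamma_P(r)$, $\Theta_P(r)$, and $\Theta_Q(r)$ are positive. This holds because $r$ is bounded below by a positive constant, $\tau\ne0$, and $\omega,\kappa>0$.

Fix $r\in\mathcal F$, $a\in\mathbb R$, and $c>0$. Consider the corresponding ridge pair with $n=\phi d$ and $\sigma^2=c\phi$. With $S=X^\top X/n$,

$$
\hat\beta=aSr(S)\beta^*+z,\qquad z\mid X\sim\mathcal N\big(0,\tfrac cdSr(S)^2\big).
$$

The covariance of $z$ has norm $O(1/d)$. Linear and quadratic forms in $z$ whose coefficients have bounded norm thus have conditional variance $O(1/d)$. By (4), $\|S-\Sigma_P\|\le C\phi^{-1/2}$ with probability tending to one. The resolvent identity gives a bound of the same order for $r(S)-r(\Sigma_P)$. Hence, with probability tending to one,

$$
\begin{aligned}
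\beta^{*\top}\Sigma_\bullet\hat\beta&=a\Gamma_\bullet(r)+O(\phi^{-1/2}),\\
\hat\beta^\top\Sigma_\bullet\hat\beta&=a^2\Lambda_\bullet(r)+c\Theta_\bullet(r)+O(\phi^{-1/2}),
\end{aligned} \tag{10}
$$

with constants independent of $\phi$.

Suppose that ridge pairs have a monotonic relation $U$. Let $d\to\infty$ and then $\phi\to\infty$. By continuity, the pair of risks computed from (10) without the error terms lies on the graph of $U$.

### B.4 Step 4: Necessity

We first show that there are constants $\rho_1,\rho_2>0$ and $\rho_3\in\mathbb R$ such that, on $\mathcal F$,

$$
\Gamma_Q=\rho_1\Gamma_P,\qquad\Theta_Q=\rho_2\Theta_P,\qquad\Lambda_Q=\rho_2\Lambda_P+\rho_3\Gamma_P^2 . \tag{11}
$$

*Squared error.* The risks are $\omega_\bullet-2a\Gamma_\bullet+a^2\Lambda_\bullet+c\Theta_\bullet$. For fixed $a$ and $r$, varying $c$ traces a ray in the graph of $U$ that is unbounded to the right. Any two such rays overlap, so all of them lie on one line. Its slope $\rho=\Theta_Q/\Theta_P$ is positive. Comparing the coefficients of $a$, $a^2$, and $c$ gives (11) with $\rho_1=\rho_2=\rho$ and $\rho_3=0$.

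*Misclassification error.* Take $a=1$. As $c\to\infty$, both risks tend to $1/2$, so $U(1/2)=1/2$. For finite $c$ we have $\mathcal R_P<1/2$. Hence $\mathcal R_Q<1/2$, and $\Gamma_Q>0$ on $\mathcal F$. Now

$$
\sec^2(\pi\mathcal R_\bullet)=\frac{\omega_\bullet(\Lambda_\bullet+c\Theta_\bullet)}{\Gamma_\bullet^2}
$$

is affine in $c$. The ray argument in these coordinates gives $\rho>0$ and $u_0\in\mathbb R$ such that, on $\mathcal F$,

$$
\omega_Q\Theta_Q\Gamma_P^2=\rho\,\omega_P\Theta_P\Gamma_Q^2,\qquad
\frac{\omega_Q\Lambda_Q}{\Gamma_Q^2}=\rho\,\frac{\omega_P\Lambda_P}{\Gamma_P^2}+u_0 . \tag{12}
$$

Fix $b\ne b'$. The first identity equates two homogeneous quartic polynomials on $\operatorname{span}(r_b,r_{b'})$. By homogeneity it holds on an open cone, and so it holds on the whole span. Evaluate it at

$$
r=\Gamma_P(r_{b'})\,r_b-\Gamma_P(r_b)\,r_{b'} .
$$

Since $\Gamma_P(r)=0$, we get $\Theta_P(r)\Gamma_Q(r)^2=0$. If $\Theta_P(r)=\int s^2r(s)^2\,d\tau$ vanishes, then $r=0$ on $\operatorname{supp}\tau$, and (A3) gives $\|\Sigma_Pr(\Sigma_P)\|\to0$. In either case, $\Gamma_Q(r)=0$.

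It follows that $\rho_1=\Gamma_Q(r_b)/\Gamma_P(r_b)$ does not depend on $b$. Substituting into (12) gives (11), with $\rho_2=\rho\rho_1^2\omega_P/\omega_Q$ and $\rho_3=u_0\rho_1^2/\omega_Q$.

*From (11) to balance.* The set $\mathcal F$ contains $r_b$, $r_{b'}$, and their midpoint. By polarization, (11) extends to the linear span of all $r_b$. This span is dense in $C([1/C_0,C_0])$. Indeed, if a signed measure annihilates every $r_b$, then expanding in $1/b$ shows that all its moments vanish. So (11) holds for every continuous $r$.

Taking $r(s)=s^{-1/2}$ gives $\rho_2=\kappa$. Taking $r(s)=1/s$ gives $\rho_1=\chi$ and $\rho_3=(\gamma-\kappa)/\omega$. Then $r(s)=s^{(j-1)/2}$ gives (S1), and $r(s)=s^{j-1}$ gives (S2). Polarizing the last identity in (11) at $(s^{j-1},s^{k-1})$ gives (S3).

Thus the shift is balanced and $\chi>0$. For squared error, $\rho_1=\rho_2$ and $\rho_3=0$ also give $\gamma=\chi=\kappa$. ∎

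### B.5 Proof of Corollary 5

Commutation gives $\chi=\gamma$.

(a) Applied to single fits, the ray argument gives $\Gamma_Q(r_b)=\rho\Gamma_P(r_b)$ and $\Theta_Q(r_b)=\rho\Theta_P(r_b)$ for all $b>0$. The first identity is linear in $r_b$, and the second is linear in $r_b^2$. Both families have dense span, by the moment argument above. This yields $\chi=\kappa=\rho$, (S1), and (S2). Now $\Delta=\Sigma_Q-\chi\Sigma_P$ commutes with $\Sigma_P$, so (S3) is (S2) with exponent $j+k$.

(b) Let the shift be balanced, and put $\alpha_j=\int s^j\,d\nu$. Compute the limit of $\beta^{*\top}\Sigma_P^2\Sigma_Q\beta^*$ in two ways, from (S2) with $j=2$ and from (S3) with $j=k=1$. This gives

$$
\gamma\alpha_3=\kappa\alpha_3+(\gamma-\kappa)\alpha_2^2/\alpha_1 .
$$

Since $\nu$ is not concentrated at one point, $\alpha_2^2<\alpha_1\alpha_3$. Hence $\gamma=\kappa$. The third statements of Theorem 4(a) and (b) therefore coincide, and (2) simplifies as claimed. ∎

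## Appendix C: Proof of Proposition 6

(a) Split the coordinates into consecutive blocks with even lengths between $\log d$ and $3\log d$. Let $\mathcal V_k$ consist of the vectors supported on block $k$ whose entries sum to zero. Then $\epsilon_k\le3\log d/d$. For $t=\sqrt{\log d}$,

$$
\delta(t)\le C\Big((\log d)^{-1/4}+\frac{\sqrt{n\log d}+\log d}d\Big)\to0 .
$$

The signs $(-1)^i$ sum to zero on each block, so $\overline\Sigma_Q=\overline\Sigma_P$. Both covariances and their band averages have eigenvalues in $[1/2,5/2]$, so we may take $B=5$. Apply Theorem 1 once with test distribution $Q$ and once with test distribution $P$. Both risks are within a factor $1+o(1)$ of the same quantity.

(b) We show that individual eigenvectors can be estimated, using a relative perturbation argument of the kind in Jirak and Wahl (2023). Fix $j\in\{1,2\}$ and set

$$
s_j=1+j/d,\qquad S=X^\top X/n,\qquad E=S-\Sigma_P,\qquad
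T=\operatorname{diag}\Big(\frac d{\max(|i-j|,1)}\Big)_{i\le d}.
$$

Let $\theta=\|T^{1/2}ET^{1/2}\|$. Each entry of $E$ has second moment at most $8/n$. Bounding by the Frobenius norm gives

$$
\mathbb E\theta^2\le\frac{8(\operatorname{tr}T)^2}n=O\Big(\frac{d^2\log^2d}n\Big)\to0 .
$$

Suppose that $\theta<1/4$. We have $-\theta T^{-1}\preceq E\preceq\theta T^{-1}$, and the $j$th smallest eigenvalue of $\Sigma_P\pm\theta T^{-1}$ is $s_j\pm\theta/d$. So the $j$th smallest eigenvalue $\hat s$ of $S$ satisfies $|\hat s-s_j|\le\theta/d$.

Let $\hat v_j$ be a uniformly random unit vector in the corresponding eigenspace, and put $z=T^{-1/2}\hat v_j$. The eigenvalue equation becomes

$$
T(\Sigma_P-s_jI)z=(\hat s-s_j)Tz-T^{1/2}ET^{1/2}z .
$$

The left side has entries $\operatorname{sign}(i-j)z_i$, and the right side has norm at most $2\theta\|z\|$. Hence $\sum_{i\ne j}z_i^2\le6\theta^2z_j^2$. Since no entry of $T$ exceeds $T_{jj}$, the same inequality holds for $\hat v_j$. Therefore $|e_j^\top\hat v_j|\to1$ in probability.

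With labels $y=X\beta^*$, least squares returns $\beta^*$. Adding $\hat v_j$ gives an equivariant estimator. Its squared error on $P$ tends to $1$. Its squared error on $Q$ tends to $1/2$ for $j=1$ and to $3/2$ for $j=2$.

Under both covariances, $\beta^{*\top}\Sigma_\bullet\beta^*\to3/2$ and $\beta^{*\top}\Sigma_\bullet\hat v_j\to0$. For misclassification error, this gives $\tan^2\pi\mathcal R_P\to2/3$, while $\tan^2\pi\mathcal R_Q$ tends to $1/3$ for $j=1$ and to $1$ for $j=2$. ∎

## Appendix D: Proof of Theorem 7

*Step 1. Normalizing the network.* As in Neyshabur et al. (2015), divide each unit by the path norm of the subnetwork that feeds it. Units for which this norm is zero output zero. Positive homogeneity gives

$$
\hat f(x)=\|\hat f\|_{\rm path}\;g(u_1^\top x,\dots,u_h^\top x).
$$

Here the $u_j$ are the normalized rows of $W_1$, with zero rows left as zero. The function $g$ is a ReLU network in which the incoming weights of each unit have $\ell_1$ norm at most one. Applying the triangle inequality layer by layer shows that, for any random vector $Y$,

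$$
\|g(Y)\|_{L^2}\le\max_j\|Y_j\|_{L^2}. \tag{13}
$$

*Step 2. Comparing covariances.* Here $\Delta=\Sigma_Q-\gamma\Sigma_P$. Fix $\eta\in(0,1)$. The vectors $u_j$ and $u_j\pm u_l$ are equivariant estimators, and there are $e^{o(d)}$ of them. We use Lemma 9, a union bound, the Borel–Cantelli lemma, and polarization. Almost surely, for all large $d$ and all $j,l$,

$$
|u_j^\top\Delta u_l|\le\eta,\qquad|u_j^\top\Delta\beta^*|\le\eta .
$$

Condition on the trained network. Let $Y=(x^\top\beta^*,u_1^\top x,\dots,u_h^\top x)$ with $x\sim Q$, indexed from $0$. Let $Y'$ be an independent vector defined in the same way with $x\sim\mathcal N(0,\gamma\Sigma_P)$. Their covariances differ by at most $\eta$ in every entry except the $(0,0)$ entry. We regard $g$ as a function of these vectors that ignores coordinate $0$.

*Step 3. Gaussian interpolation.* For $\alpha\in(0,1)$, define $g_\alpha$ by replacing each ReLU in $g$ with $\alpha\log(1+e^{z/\alpha})$. This activation is within $\alpha$ of the ReLU, and its first two derivatives are bounded by $1$ and $1/\alpha$. Induction over the layers gives

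$$
|g_\alpha-g|\le L\alpha,\qquad\sum_j|\partial_jg_\alpha|\le1,\qquad\sum_{j,l}|\partial_{jl}g_\alpha|\le L/\alpha .
$$

For a $C^2$ function $\Phi$ with derivatives of polynomial growth, the Gaussian interpolation formula (Vershynin, 2018, Section 7.2) states that

$$
\mathbb E\Phi(Y)-\mathbb E\Phi(Y')=\frac12\int_0^1\sum_{j,l}(\operatorname{Cov}Y-\operatorname{Cov}Y')_{jl}\;\mathbb E\,\partial_{jl}\Phi\big(\sqrt s\,Y+\sqrt{1-s}\,Y'\big)\,ds .
$$

Apply it to $\Phi(y)=g_\alpha(y)^2$ and to $\Phi(y)=y_0g_\alpha(y)$. Both satisfy $\partial_{00}\Phi=0$. By (13) and the derivative bounds, both differences are at most $C\eta/\alpha$ in absolute value. Replacing $g_\alpha$ by $g$ changes each expectation by at most $C\alpha$. These constants do not depend on $d$ or on the widths.

Take $\alpha=\sqrt\eta$. By homogeneity, $\mathbb Eg(Y')^2$ and $\mathbb E[Y_0'g(Y')]$ are $\gamma$ times the corresponding expectations under $P$. Expanding the two squared errors gives

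$$
\big|\mathcal R_Q(\hat f)-\gamma\mathcal R_P(\hat f)-\beta^{*\top}\Delta\beta^*\big|\le C\sqrt\eta\,\big(\|\hat f\|_{\rm path}+\|\hat f\|_{\rm path}^2\big).
$$

Since $\beta^{*\top}\Delta\beta^*\to\gamma\omega(\mu-1)$ and $\eta$ is arbitrary, the theorem follows. ∎

## References

- S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138, 2007.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.
- N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 110, 2013.
- M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. *Advances in Mathematics*, 412, 2023.
- D. Lee, B. Moniri, X. Huang, E. Dobriban, and H. Hassani. Demystifying disagreement-on-the-line in high dimensions. arXiv:2301.13371, 2023.
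- D. LeJeune, J. Liu, and R. Heckel. Monotonic risk relationships under distribution shifts for regularized risk minimization. *Journal of Machine Learning Research*, 25(54):1–37, 2024.
- B. Loureiro, C. Gerbelot, H. Cui, S. Goldt, F. Krzakala, M. Mézard, and L. Zdeborová. Learning curves of generic features maps for realistic datasets with a teacher-student model. *NeurIPS*, 2021.
- H. Mania and S. Sra. Why do classifier accuracies show linear trends under distribution shift? arXiv:2012.15483, 2020.
- J. Miller et al. Accuracy on the line: On the strong correlation between out-of-distribution and in-distribution generalization. *ICML*, 2021.
- B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- P. Patil, J.-H. Du, and R. J. Tibshirani. Optimal ridge regularization for out-of-distribution prediction. arXiv:2404.01233, 2024.
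- B. Recht, R. Roelofs, L. Schmidt, and V. Shankar. Do ImageNet classifiers generalize to ImageNet? *ICML*, 2019.
- A. Sanyal, Y. Hu, Y. Yu, Y. Ma, Y. Wang, and B. Schölkopf. Accuracy on the wrong line: On the pitfalls of noisy data for out-of-distribution generalisation. arXiv:2406.19049, 2024.
- N. Tripuraneni, B. Adlam, and J. Pennington. Covariate shift in high-dimensional random feature regression. arXiv:2111.08234, 2021.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869, 2020.
- M. K. Warmuth, W. Kotłowski, M. Jones, and E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.
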